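\documentclass[smallextended]{svjour3}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\numberwithin{equation}{section}
\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Tracking a Piecewise Stationary Mean on a Sampling Budget: An Iterated Logarithm per Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $t$ independent $[0,1]$-valued random variables whose mean changes at most $M$ times, at unknown instants, and a tracker that may look at only $N$ of them. We show that as $N/M\to\infty$, uniformly in $M\ge1$ and $t\ge N$, the minimax cumulative squared error is asymptotic to
\[
\frac{3M+1}{4}\log\frac NM+\frac M2\cdot\frac tN\log\log\frac NM .
\]
The upper bound requires no knowledge of $M$, of the epoch durations or of the jump sizes. If the sampling times must be independent of the data, the minimax error is instead of order $M\frac tN\log\frac NM$. Thus, when samples are scarce, adaptive sampling lowers the price of an unknown transition from a logarithm to an iterated logarithm, and no scheme lowers it further.

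\vspace{0.1in}\noindent\textbf{Key words:} Piecewise stationary sequence, mean tracking, adaptive sampling, minimax risk, iterated logarithm.

\vspace{0.1in}\noindent\textbf{AMS 2000 Subject Classification:} Primary: 62L12, 62C20; Secondary: 62L10.
\end{abstract}

\section{Introduction}\label{intro}

In many sequential problems a mean changes from time to time and each observation of it has a cost, as when a bandit algorithm explores an arm that it does not intend to play. Ganesan (2024) studies how to follow such a mean from a sparse random subsequence, sampled independently of the data. Given lower bounds on the epoch durations and on the means, a running average is shown there to succeed if the transition times are known, and a weighted recursion if they are not. This leaves two basic questions. What is the best accuracy that a given number of samples can buy, and how much of it is lost by not knowing the transition times?

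When every variable is observed, each transition costs a logarithm. The exact constant for universal coding is due to Merhav (1993) and Shamir and Merhav (1999), and related bounds for individual sequences are due to Herbster and Warmuth (1998). Recently, Gafni et al.\ (2026) proved that the minimax cumulative squared error with $M$ transitions in $t$ steps lies between constant multiples of $M\log(t/M)$ and $M\log t$. Sampling constraints have been studied in the detection of a single change. Assaf (1988), Assaf and Ritov (1989) and Reynolds et al.\ (1990) sample faster when a change looks likely. Banerjee and Veeravalli (2013, 2015) show that skipping a fixed fraction of the observations does not affect the first order delay as the false alarm rate vanishes. In these detection results the pre-change law is known, and the procedure is tuned to a given or a least favourable change. In tracking, the current mean is unknown and jumps of all sizes compete for the same samples.

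In this paper we answer both questions for bounded independent variables and cumulative squared error, with sharp constants, when the number $N$ of samples is large compared to $M$. If $t/N$ is large enough, the error per transition is $O(t/N)$ when the transition times are known. When they are unknown, it is of order $\frac tN\log\frac NM$ under data independent sampling, and asymptotic to $\frac{t}{2N}\log\log\frac NM$ under the best adaptive sampling. To our knowledge the last statement is new, even as an order of magnitude. The iterated logarithm is related to the one found by Farrell (1964) for testing the sign of a mean of unknown size. Our lower bound needs a different argument, because samples are shared between all jump sizes and all possible transition times.

Section~\ref{sec_model} sets up the problem, treats known transition times and states our main results, Theorems~\ref{thm_main} and~\ref{thm_ind}. The upper bounds are proved in Section~\ref{sec_up} and the lower bounds in Section~\ref{sec_low}.

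\section{Tracking on a Sampling Budget}\label{sec_model}

Let $X_1,\ldots,X_t$ be independent random variables with values in $[0,1]$ and put $\mu_j:=\E X_j$. We call $j\ge2$ a \emph{transition time} if $\mu_j\ne\mu_{j-1}$, and we call the maximal intervals of constant mean \emph{epochs}. The $k^{th}$ epoch starts at time $s_k$ and has mean $m(k)$. Let ${\cal P}(t,M)$ be the set of all such laws with at most $M$ transition times. Epochs may be short, jumps may be small, and the distribution of $X_j$ may vary within an epoch.

At each time $j$, a \emph{tracker} produces an estimate $Y_j\in[0,1]$ and a decision $Z_j\in\{0,1\}$, and it sees $X_j$ only if $Z_j=1$. Both $Y_j$ and $Z_j$ are functions of the values seen before time $j$ and of a random element $U$ independent of $\{X_j\}$. The tracker has \emph{budget} $N$ if $\E\sum_jZ_j\le N$ for every law in ${\cal P}(t,M)$. We are interested in
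\[
R(t,N,M):=\inf\ \sup_{{\cal P}(t,M)}\ \E\sum_{j=1}^t(Y_j-\mu_j)^2,
\]
where the infimum is over trackers with budget $N$. We write $R_{ind}(t,N,M)$ for the same quantity when $\{Z_j\}$ must be a function of $U$ alone, as in Ganesan (2024). Allowing $Y_j$ to depend also on $Z_jX_j$ changes these quantities by at most $M+1$, as one sees by delaying the estimates by one step.

The following known facts are used in the proofs. Logarithms are natural.

\begin{Lemma}\label{lem_tools}
$(a)$ If $0\le X\le1$, then $\mathrm{var}(X)\le\frac14$ and $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for all real $\lambda$.\\
$(b)$ Let a finite family of sequences $f\in[0,1]^N$ be given, with weights $\pi(f)>0$ of total at most one. There is a rule that computes $y_i\in[0,1]$ from $x_1,\ldots,x_{i-1}$ such that, for all $x\in[0,1]^N$, all $f$ and all $N'\le N$,
\[
\sum_{i\le N'}(y_i-x_i)^2\le\sum_{i\le N'}(f_i-x_i)^2+\frac12\log\frac1{\pi(f)}.
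\]
$(c)$ Let $J\subset(0,1)$ be a closed interval with midpoint $x_0$, and let $\vartheta$ have the cosine prior on $J$, that is, the density $\frac{2}{|J|}\cos^2\frac{\pi(x-x_0)}{|J|}$. Every randomized estimator of $\vartheta$ from $d$ independent Bernoulli$(\vartheta)$ variables has average squared error at least
\[
\Big(d\max_{x\in J}\frac1{x(1-x)}+\frac{4\pi^2}{|J|^2}\Big)^{-1}.
\]
\end{Lemma}
Part $(a)$ is in Hoeffding (1963). Part $(b)$ is the guarantee of the aggregating algorithm for square loss (Vovk 2001), and part $(c)$ is the van Trees inequality (Gill and Levit 1995).

Suppose first that the transition times are \emph{known}, and let $N':=\lfloor N/(M+1)\rfloor\ge1$. We sample the first $N'$ times of each epoch and output the average of the samples taken so far in that epoch, or $\frac12$ if there are none. By Lemma~\ref{lem_tools}$(a)$, the error is at most
\begin{equation}\label{known}
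\frac{M+1}{4}\,(2+\log N')+\frac{t}{4N'}=O\Big(M\log\frac NM+M\frac tN\Big).
\end{equation}
This scheme spends all its samples just after the transitions. If the transition times are unknown, samples must also be spent on finding them. Our main result gives the exact price.

\begin{Theorem}\label{thm_main}
For every $\epsilon>0$ there is a constant $n_0$ such that for all integers $M\ge1$ and $n_0M\le N\le t$ we have
\[
(1-\epsilon)\Phi\le R(t,N,M)\le(1+\epsilon)\Phi,
\]
where
\begin{equation}\label{phi}
\Phi:=\frac{3M+1}{4}\log\frac NM+\frac M2\cdot\frac tN\log\log\frac NM .
\end{equation}
The upper bound is achieved by a deterministic tracker that depends only on $\epsilon$, $t$ and $N$ and takes at most $N$ samples on every realization.
\end{Theorem}

The first term in~(\ref{phi}) is the squared error counterpart of the coding bound of Merhav (1993), and it is the leading term when $N=t$. The point of the theorem is that this term is \emph{not} multiplied by $t/N$. Only the iterated logarithm is. The next result shows that adaptive sampling is essential for this.

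\begin{Theorem}\label{thm_ind}
For every $\epsilon>0$ there is a constant $n_0$ such that for all integers $M\ge1$ and $n_0M\le N\le t$ we have
\[
(1-\epsilon)\frac{3M}{4}\cdot\frac tN\log\frac NM\le R_{ind}(t,N,M)\le(1+\epsilon)\frac{3M+1}{4}\cdot\frac tN\log\frac NM .
\]
\end{Theorem}

For example, let $N$ be of order $t^{1-\beta}$ with $0<\beta<1$, which is the number of samples used in Ganesan (2024), and let $M\le N^{c}$ with $c<1$. The error per transition is then $O(t^\beta)$ for known transition times. For unknown ones it is of order $t^\beta\log\log t$ with adaptive sampling and of order $t^\beta\log t$ without it. We remark that our tracker, unlike the recursion in that paper, stores more than one value. We make no claim about optimal memory.

In the proofs, $0<\eta\le\frac1{32}$ is a fixed number with $1/\eta$ an integer. The letter $C$ denotes absolute constants and $C_\eta$ denotes constants depending only on $\eta$. Terms $o(1)$ tend to zero as $N/M\to\infty$, uniformly in all parameters other than $\eta$. It suffices to prove each bound with $C\eta+o(1)$ in place of $\epsilon$.

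\section{Proof of the Upper Bounds}\label{sec_up}

We begin with a forecaster for the times at which a sample is taken. It is the usual application of the aggregating algorithm to piecewise constant sequences. A random set $F$ of times is \emph{predictable} if the event $\{j\in F\}$ is determined by $U,X_1,\ldots,X_{j-1}$.

\begin{Lemma}\label{lem_fast}
For each $N$ there is a forecaster with the following property. If it is run on the variables $X_j$, $j\in F$, where $F$ is predictable and $\#F\le N$, then for all $1\le M<N$ and all laws in ${\cal P}(t,M)$, its forecasts satisfy
\[
\E\sum_{j\in F}(Y_j-\mu_j)^2\le\frac{3M+1}{4}\log\frac NM+3M .
\]
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{lem_fast}}: For $1\le q<N$ let $\nu_q:=\lceil\sqrt{N/q}\,\rceil$, and let the $q^{th}$ grid consist of the midpoints of $\nu_q$ equal subintervals of $[0,1]$. Cut $\{1,\ldots,N\}$ into $q+1$ intervals and assign a point of this grid to each. Give the resulting sequence the weight $\pi$ defined by
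\[
\frac1\pi:=q(q+1)\binom{N-1}{q}\nu_q^{\,q+1}.
\]
The weights total at most one, and we use the rule of Lemma~\ref{lem_tools}$(b)$. For $q=M$, the bounds $\binom{N-1}{M}\le(eN/M)^M$ and $\nu_M\le2\sqrt{N/M}$ give $\log\frac1\pi\le\frac{3M+1}{2}\log\frac NM+4M$.

Let $\hat\mu_j$ be a point of the $M^{th}$ grid nearest to $\mu_j$, chosen to be constant on epochs. On every realization, $(\hat\mu_j)_{j\in F}$ is an initial segment of a sequence with $q=M$, so
\[
\sum_{j\in F}\big((Y_j-X_j)^2-(\hat\mu_j-X_j)^2\big)\le\frac{3M+1}{4}\log\frac NM+2M .
\]
As $F$ is predictable, the left side has the same expectation as the sum over $j\in F$ of $(Y_j-\mu_j)^2-(\hat\mu_j-\mu_j)^2$. Finally, $\sum_{j\in F}(\hat\mu_j-\mu_j)^2\le N/(4\nu_M^2)\le M/4$.\qed

\noindent\emph{Proof of the upper bound in Theorem~\ref{thm_ind}}: Let $\{Z_j\}$ be independent Bernoulli$(N/t)$ variables. Feed the first $2N$ samples to the forecaster of Lemma~\ref{lem_fast}, with $2N$ in place of $N$, and always output its forecast for the next sample. After $2N$ samples, output $\frac12$. This happens with probability at most $1/N$ by Chebyshev's inequality, and so costs at most $t/N$. Since $Z_j$ is independent of the past and of $Y_j$, the remaining error equals $t/N$ times the error at the forecaster's sampling times. Lemma~\ref{lem_fast} now gives the claim.\qed

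We turn to Theorem~\ref{thm_main}. The tracker monitors the sequence at a low rate with cumulative sum statistics (Page 1954, Lorden 1971), one for each jump size. As in the dynamic sampling schemes cited in Section~\ref{intro}, it samples at full speed whenever one of them is large. Since this response costs only samples, the thresholds can be much lower than those needed to move an estimate safely.

\medskip\noindent\emph{The tracker}: For integers $v\ge0$ set
\[
D:=\Big\lceil\frac{t}{(1-14\eta)N}\Big\rceil,\quad\delta_v:=(1+\eta)^{-v},\quad h_v:=\frac{\log\big(1280\,\eta^{-3}(v+1)^{1+\eta}\big)}{1-\eta}.
\]
Time is divided into consecutive \emph{cycles}, and each time is either \emph{fast} or \emph{slow}. Every fast time is sampled, and a slow time is sampled if and only if it is a multiple of $D$. A cycle has a \emph{size} $b$, which is a power of two. The first size $b_1$ satisfies $\eta N\le b_1<2\eta N$. A cycle of size $b$ runs as follows.

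\begin{enumerate}
\item It opens with a \emph{burst} of $b$ fast times. Let $a$ be the average of these samples and let $\tau:=2/\sqrt b$.
\item For each sign $\sigma=\pm1$ and each $v$ with $\delta_v\ge\tau$, a statistic $Q_{v,\sigma}$ starts at zero. Each later sample $X_j$ of the cycle updates it by
\begin{equation}\label{cusum}
Q_{v,\sigma}\leftarrow(Q_{v,\sigma}+\zeta)^+,\qquad\zeta:=4\delta_v\Big(\sigma(X_j-a)-\tau-\frac{\delta_v}{2}\Big).
\end{equation}
A time after the burst is fast if some statistic satisfies $Q_{v,\sigma}\ge h_v$ at the start of that time. Otherwise it is slow.
\item The cycle ends in an \emph{alarm} once it has had $b$ fast times after the burst, and then the next size is $b/2$. It ends in a \emph{timeout} once it has taken $b/\eta$ slow samples, and then the next size is $2b$. The last cycle is cut off at time $t$.
\end{enumerate}
At slow times the output is $a$. At fast times it is given by the forecaster of Lemma~\ref{lem_fast}, run on the set of all fast times. A cycle with $b<4$ has no statistics and cannot end in an alarm, so all sizes are integers.

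The analysis has three steps. We first check the budget, then bound the number of cycles, and finally estimate the error at slow times.

\medskip\noindent\emph{Step 1}: Let $b_1,\ldots,b_I$ be the sizes of the cycles. There are at most $t/D\le(1-14\eta)N$ slow samples, so the sizes of the cycles ending in a timeout total at most $\eta N$. For $i<I$ we have $b_i=2(b_i-b_{i+1})$ in the case of an alarm and $b_i=2(b_i-b_{i+1})+3b_i$ in the case of a timeout. Summing, and using $b_I\le2b_I$, gives
\[
\sum_{i\le I}b_i\le2b_1+3\eta N\le7\eta N .
\]
A cycle of size $b$ has at most $2b$ fast times. Hence there are at most $14\eta N$ fast times, and at most $N$ samples in all, on every realization.

A cycle of size $b_1$ cannot time out, because $b_1/\eta\ge N$. So sizes never exceed $b_1$, and there are at most as many timeouts as alarms. With $A$ denoting the number of alarms, we get
\begin{equation}\label{cycles}
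I\le1+2A .
\end{equation}

\noindent\emph{Step 2}: Call an alarm \emph{false} if its cycle lies within a single epoch. We show that, given the history before a cycle, it ends in a false alarm with probability at most $\frac18$.

Let $\mu$ be the mean of the epoch in which the cycle starts. We may assume that the burst fits in this epoch. By Chebyshev's inequality, $|a-\mu|>\tau$ with probability at most $\frac1{16}$. Now condition on a burst with $|a-\mu|\le\tau$. Fix a statistic $Q=Q_{v,\sigma}$ and write $\delta=\delta_v$ and $\gamma=1-\eta$. Consider any update~(\ref{cusum}) within the epoch, conditionally on the past. Since $\tau\le\delta\le1$, we have $-10\delta^2\le\E\zeta\le-2\delta^2$, and Lemma~\ref{lem_tools}$(a)$ gives
\[
\E e^{\gamma\zeta}\le e^{-2\gamma\eta\delta^2}\le1-\gamma\eta\delta^2 .
\]
The function $f(x):=e^{\gamma x}-1-\gamma x$ satisfies $0\le f(x^+)\le f(x)$ and $f(0)=0$. Therefore
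\[
\E f\big((Q+\zeta)^+\big)-f(Q)\le\gamma\delta^2\big(10-\eta e^{\gamma Q}\big).
\]
A cycle has at most $2b/\eta$ updates. Summing over those within the epoch, we get $\E\sum e^{\gamma Q}\le20b/\eta^2$, where $Q$ is evaluated just before each update. So the expected number of fast times after the burst and within the epoch is at most
\[
\frac{40b}{\eta^2}\sum_{v\ge0}e^{-\gamma h_v}=\frac{\eta b}{32}\sum_{v\ge0}(v+1)^{-1-\eta}\le\frac b{16}.
\]
By Markov's inequality this number reaches $b$ with probability at most $\frac1{16}$, which proves the claim.

At most $M$ cycles meet more than one epoch, so $\E A\le M+\frac18\E I$. Together with~(\ref{cycles}), this gives
\begin{equation}\label{ei}
\E I\le\tfrac43(1+2M)\le4M .
\end{equation}

\noindent\emph{Step 3}: Let $W$ be the sum of $(a-\mu_j)^2$ over the \emph{sampled} slow times. If $j$ is slow, the state of the tracker does not change before the first multiple $j'\ge j$ of $D$. So $j'$ is a sampled slow time with the same output, provided $j'\le t$. It lies in the same epoch as $j$ unless $j$ is among the last $D-1$ times of that epoch. Hence
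\begin{equation}\label{slow}
\sum_{j\text{ slow}}(Y_j-\mu_j)^2\le D\,(W+M+1).
\end{equation}

Consider first the slow samples that lie in the epoch where their cycle began. A cycle has at most $b/\eta$ of these, and if it has any, its burst lies in that epoch. Such a burst gives $\E(a-\mu)^2\le\frac1{4b}$. By~(\ref{ei}), these samples contribute at most $M/\eta$ to $\E W$.

Every other slow sample lies in some epoch $k\ge2$ and belongs to the cycle containing both $s_k-1$ and $s_k$. Fix $k$, and let $W_k$ be the contribution of these samples. Let $n_k$ be the number of multiples of $D$ in epoch $k$. We condition on the history up to the later of time $s_k-1$ and the end of the burst of this cycle, and put $\Delta:=|m(k)-a|$. If $\Delta\le\tau/\eta$, then $W_k\le\Delta^2b/\eta\le4/\eta^3$. If $\Delta^2n_k\le1$, then $W_k\le1$.

In the remaining case, let $v$ be the least index with $\delta_v\le\Delta$, and let $\sigma$ be the sign of $m(k)-a$. Then $\delta_v>\Delta/(1+\eta)>\tau$, so $Q=Q_{v,\sigma}$ is one of the statistics of the cycle. Also $1/\Delta<\sqrt{n_k}$, so
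\begin{equation}\label{vbound}
v+1\le C_\eta\log(n_k+3).
\end{equation}
For each update in epoch $k$ we have, conditionally on the past,
\[
2(1-3\eta)\Delta^2\le\E\zeta\le4\Delta^2,\qquad\E\zeta^2\le20\Delta^2,\qquad|\zeta|\le10 .
\]
Define the increasing function $\varphi(x):=\int_0^x\exp\big(-\eta(y-h_v)^+\big)\,dy$ on the real line. For almost every $y$ with $|y-x|\le10$ we have $|\varphi''(y)|\le\eta e^{10\eta}\varphi'(x)\le1.4\,\eta\,\varphi'(x)$. Taylor's formula therefore gives
\[
\E\varphi\big((Q+\zeta)^+\big)-\varphi(Q)\ge\varphi'(Q)\big(\E\zeta-0.7\,\eta\,\E\zeta^2\big)\ge2(1-10\eta)\Delta^2\varphi'(Q).
\]
The right side is always positive, and at a slow sample $Q<h_v$ and so $\varphi'(Q)=1$. Moreover $0\le\varphi\le h_v+1/\eta$ on $[0,\infty)$. Summing over the updates of the cycle in epoch $k$ and using~(\ref{vbound}), we get
\[
\E W_k\le\frac{h_v+1/\eta}{2(1-10\eta)}\le\frac{1+C\eta}{2}\log\log(n_k+3)+C_\eta .
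\]
The final bound covers the two earlier cases as well, so it holds unconditionally.

There are at most $M$ values of $k$, and $\sum_kn_k\le N$. As $\log\log(x+3)$ is positive, increasing and concave for $x\ge0$, it follows that
\[
\E W\le(1+C\eta)\frac M2\log\log\Big(\frac NM+3\Big)+C_\eta M .
\]
We insert this in~(\ref{slow}), use $D\le(1+C\eta)\frac tN+1$, and add the bound of Lemma~\ref{lem_fast} for the fast times. Since both $Mt/N$ and $M\log\log\frac NM$ are $o(\Phi)$, the total error is at most $(1+C\eta+o(1))\Phi$. This proves the upper bound in Theorem~\ref{thm_main}.\qed

\section{Proof of the Lower Bounds}\label{sec_low}

We need two lemmas. The first is deterministic. It will show that uneven spacing of the samples cannot shorten the waiting time at many scales at once.

\begin{Lemma}\label{lem_fourier}
Let $g_i\in[0,G]$, $i\in\mathbb{Z}$, vanish outside $0\le i\le S$ and have sum $\ell$. For a nonnegative function $\kappa$ on $\{1,\ldots,d_*\}$ put ${\cal Q}(\kappa):=\sum_d\sum_i\kappa(d)g_{i-d}g_i$. Then
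\begin{equation}\label{fourier}
{\cal Q}(\kappa)\ge\frac{\ell^2}{S+1+d_*}\sum_d\kappa(d)-BG\ell
\end{equation}
in each of the following cases.\\
$(a)$ $\kappa(d)=\frac1L\sum_{v=1}^La_v^{-1}\mathbf 1\{d\le a_v\}$ for positive integers $a_v\le d_*$ with $a_{v+1}\ge2a_v$, and $B=4/L$.\\
$(b)$ $\kappa(d)=1/d$ on an interval of integers and $\kappa(d)=0$ elsewhere, and $B=2$.
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{lem_fourier}}: Let $P:=S+1+d_*$, $\hat g(\omega):=\sum_ig_ie^{\sqrt{-1}\,i\omega}$ and $\hat\kappa(\omega):=\sum_d\kappa(d)\cos d\omega$. No wrap-around occurs modulo $P$, so
\[
{\cal Q}(\kappa)=\frac1P\sum_{\omega}|\hat g(\omega)|^2\hat\kappa(\omega),
\]
where $\omega$ runs over the $P$ multiples of $2\pi/P$ in $(-\pi,\pi]$. The term $\omega=0$ is the first term in~(\ref{fourier}). Also $P^{-1}\sum_\omega|\hat g(\omega)|^2=\sum_ig_i^2\le G\ell$. It is thus enough to show that $\hat\kappa(\omega)\ge-B$ for $0<\omega\le\pi$.

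We have $\cos d\omega\ge0$ when $d\omega\le\pi/2$, and any sum of $\cos d\omega$ over consecutive $d$ has modulus at most $1/\sin(\omega/2)\le\pi/\omega$. In case $(a)$ this gives
\[
L\hat\kappa(\omega)\ge-\sum_{v\,:\,a_v\omega>\pi/2}\frac{\pi}{a_v\omega}\ge-4 .
\]
In case $(b)$, summation by parts bounds the modulus of the sum over $d>\pi/(2\omega)$ by $\frac{2\omega}{\pi}\cdot\frac\pi\omega=2$.\qed

The second lemma bounds the cost of one transition. Set $\Theta:=[\frac12-\eta,\frac12+\eta]$ and note that $\frac1{x(1-x)}\le4(1+\eta)$ for $x\in\Theta$.

\begin{Lemma}\label{lem_block}
Let $0<r\le2$, $\theta\in\Theta$ and $G:=\lceil1/(\eta r)\rceil$, and let $\ell$ be an integer such that $n:=r\ell$ exceeds a large enough constant depending on $\eta$. Consider a tracker on the times $1,\ldots,\ell$ that samples at least once in every $G$ consecutive times, and that takes at most $n$ samples on average when the $X_j$ are independent Bernoulli$(\theta)$ variables.\\
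$(a)$ There are $1\le s\le\ell$ and $\theta'\in\Theta$ such that, for independent Bernoulli variables with mean $\theta$ before time $s$ and mean $\theta'$ from time $s$ on, the error is at least
\[
(1-C\eta)\Big(\frac34\log n+\frac1{2r}\log\log n\Big).
\]
$(b)$ If the sampling times are a function of $U$, the same holds with the bound $(1-C\eta)\frac{3}{4r}\log n$.
\end{Lemma}

We first deduce the theorems. The idea is to place a transition wherever the tracker is sampling no faster than it can afford.

\medskip\noindent\emph{Proof of the lower bounds in Theorems~\ref{thm_main} and~\ref{thm_ind}}: Take a tracker with budget $N$ and put $r:=(1+6\eta)N/t$. Let it also sample every multiple of $G$ and ignore the additional values. Its error is unchanged, and its budget is now at most $N+\eta rt\le(1+2\eta)N$. Form $M/\eta$ consecutive blocks of length $\ell:=\lfloor\eta t/M\rfloor$, starting at time $1$. For large $N/M$ we have $\ell\ge(1-\eta)\eta t/M$, so $n=r\ell$ lies between $\eta N/M$ and $2\eta N/M$.

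We construct a deterministic sequence of Bernoulli means in $\Theta$, block by block. By Lemma~\ref{lem_tools}$(c)$ with $J=\Theta$, some constant mean on the first block gives an error there of at least
\[
\sum_{d=0}^{\ell-1}\frac1{4(1+\eta)d+\pi^2/\eta^2}\ge(1-C\eta)\frac14\log n .
\]
We use this mean. For each later block, suppose that the current mean $\theta$ is continued through the block. If the tracker then takes at most $n$ samples on average in the block, and fewer than $M$ blocks have been marked so far, we \emph{mark} the block and choose its means by Lemma~\ref{lem_block}. Here the variables before the block are regarded as part of $U$. Otherwise we keep the mean constant on the block. We also keep it constant after the last block. The resulting law is in ${\cal P}(t,M)$, and later choices do not affect the error or the number of samples in earlier blocks.

If fewer than $M$ blocks were marked, then at least $M/\eta-M$ blocks would each use more than $n$ samples on average. The expected total would exceed $(1-\eta)^2rt\ge(1+2\eta)N$, which is impossible. So $M$ blocks are marked. Adding their errors to that of the first block gives the lower bound in Theorem~\ref{thm_main} by Lemma~\ref{lem_block}$(a)$, and that in Theorem~\ref{thm_ind} by Lemma~\ref{lem_block}$(b)$.\qed

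\noindent\emph{Proof of Lemma~\ref{lem_block}}: There are four steps. In the first we choose a random transition and index time by samples. In the second we show that the estimate stays near the old mean until many new samples have been seen. The third step is the main one, and it shows that the earliest of these samples cannot be collected faster than at rate $r$. In the last step we add the cost of estimating the new mean. Here $o(1)$ refers to $n\to\infty$.

\medskip\noindent\emph{Step 1}: By symmetry, assume $\theta\le\frac12$. Let $\PP_0$ be the law with constant mean $\theta$. We may assume that
\begin{equation}\label{null}
\E_0\sum_{j=1}^{\ell}(Y_j-\theta)^2\le\frac{2\log n}{r},
\end{equation}
since otherwise both parts hold with $\theta'=\theta$. Define
\[
L:=\Big\lfloor\frac{\log n}{(\log\log n)^2}\Big\rfloor,\qquad k_v:=L^v,\qquad K_v:=\Big\lfloor\frac{\log n}{\log L}\Big\rfloor k_v\qquad(0\le v\le L),
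\]
and $w:=G(K_L+1)$. Since $G\le2/(\eta r)$, we have
\begin{equation}\label{sizes}
\log L=(1-o(1))\log\log n,\qquad K_L=n^{o(1)},\qquad w/\ell=n^{-1+o(1)} .
\end{equation}
For $u\in[1-\eta,1]$ and $1\le v\le L$ let
\[
\Delta_v:=u\sqrt{\frac{(1-3\eta)\log L}{2k_v}} .
\]
These numbers are $o(1)$, so $\theta+\Delta_v\in\Theta$. The products $\Delta_v^2k_v$ and $\Delta_v^2K_v$ do not depend on $v$, and
\begin{equation}\label{products}
\begin{aligned}
(1-C\eta)\log L&\le2\Delta_v^2k_v\le(1-3\eta)\log L,\\
(1-C\eta)\log n&\le2\Delta_v^2K_v\le(1-3\eta)\log n .
\end{aligned}
\end{equation}
Let $\PP_{s,v}$ be the law in which the mean jumps to $\theta+\Delta_v$ at time $s$. We bound the error averaged over independent $s$, $v$ and $u$, where $s$ is uniform on $\{1,\ldots,\ell\}$, $v$ is uniform on $\{1,\ldots,L\}$ and $u$ has the cosine prior on $[1-\eta,1]$. In Steps 2 and 3, $u$ is fixed and all estimates are uniform in $u$.

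Let $S$ be the number of samples and let $\xi_1,\xi_2,\ldots$ be the sampled values in order. After $\xi_S$ we continue the sequence with independent Bernoulli variables having the final mean. Put ${\cal F}_i:=\sigma(U,\xi_1,\ldots,\xi_i)$, with ${\cal F}_i:=\sigma(U)$ for $i\le0$. Let $c(j)$ be the number of samples taken before time $j$, and set
\[
g_i:=\#\{1\le j\le\ell:c(j)=i\}.
\]
The set counted here, and the estimates $Y_j$ on it, are ${\cal F}_i$-measurable. The numbers $g_i$ satisfy the hypotheses of Lemma~\ref{lem_fourier}, and $g_i\ge1$ for $0\le i<S$. Since $\E_0S\le n$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E_0\frac{\ell^2}{S+1+d_*}\ge(1-o(1))\frac\ell r\qquad\text{for }d_*\le n^{1-\eta}.
\end{equation}

Under $\PP_0$ the $\xi_i$ are independent Bernoulli$(\theta)$ variables, independent of $U$. Under $\PP_{s,v}$, those after $\xi_{c(s)}$ are independent Bernoulli$(\theta+\Delta_v)$ variables. Let $\Lambda_v(i,i')$ be the likelihood ratio of $\xi_{i+1},\ldots,\xi_{i'}$ for the mean $\theta+\Delta_v$ against the mean $\theta$. For every nonnegative ${\cal F}_{i+d}$-measurable $f$ we have
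\begin{equation}\label{com}
\E_{s,v}\big[f\,\mathbf 1\{c(s)=i\}\big]=\E_0\big[f\,\mathbf 1\{c(s)=i\}\Lambda_v(i,i+d)\big].
\end{equation}
Under the new mean, the logarithm of one factor of $\Lambda_v$ has variance at most $C\Delta_v^2$ and expectation $(1+o(1))\frac{\Delta_v^2}{2\theta(1-\theta)}\le2(1+\eta)\Delta_v^2$. So if $2\Delta_v^2k\le(1-3\eta)x$, Kolmogorov's maximal inequality gives
\begin{equation}\label{kolm}
\PP_{s,v}\Big(\max_{d\le k}\Lambda_v(c(s),c(s)+d)>e^{(1-\eta)x}\Big)\le\frac{C}{\eta^2x}.
\end{equation}

Finally, let $T_v(k)$ be the average time spent holding between $1$ and $k$ samples from after the transition. Since exactly $g_i$ values of $s$ have $c(s)=i$, identity~(\ref{com}) gives
\begin{equation}\label{tdef}
T_v(k):=\frac1\ell\sum_{s}\E_{s,v}\sum_{d=1}^kg_{c(s)+d}=\frac1\ell\,\E_0\sum_i\sum_{d=1}^kg_{i-d}\,g_i\,\Lambda_v(i-d,i).
\end{equation}
Here and below, terms with $i-d<0$ are zero.

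\medskip\noindent\emph{Step 2}: Let ${\cal D}$ be the set of times $j\le\ell$ with $1\le c(j)-c(s)\le K_v$. It is contained in $[s,s+w)$ and has at most $GK_v$ elements. Define
\[
e_v:=\frac1\ell\sum_s\E_{s,v}\sum_{j\in{\cal D}}(Y_j-\theta-\Delta_v)^2 .
\]
We use a change of measure of the type in Lai (1998) to show that
\begin{equation}\label{detect}
e_v\ge(1-\eta)^2\Delta_v^2\,T_v(K_v)-C_\eta/r .
\end{equation}
Call $j$ \emph{bad} if $|Y_j-\theta|>\eta\Delta_v$. Every time in ${\cal D}$ that is not bad has squared error at least $(1-\eta)^2\Delta_v^2$. So it suffices to show that the average number of bad times in ${\cal D}$ is at most $C_\eta/(r\Delta_v^2)$.

By~(\ref{products}), we may apply~(\ref{kolm}) with $k=K_v$ and $x=\log n$. The exceptional event there contributes at most $GK_v\cdot C/(\eta^2\log n)\le C_\eta/(r\Delta_v^2)$. Outside that event, every $j\in{\cal D}$ has $\Lambda_v(c(s),c(j))\le n^{1-\eta}$. By~(\ref{com}), Markov's inequality, (\ref{null}) and~(\ref{sizes}), the remaining contribution is at most
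\[
\frac{n^{1-\eta}}{\ell}\sum_s\sum_{\substack{s\le j<s+w\\ j\le\ell}}\PP_0(j\text{ is bad})\le n^{1-\eta}\,\frac w\ell\cdot\frac{2\log n}{r\eta^2\Delta_v^2}=\frac{o(1)}{r\Delta_v^2}.
\]
This proves~(\ref{detect}).

\medskip\noindent\emph{Step 3}: We now prove that
\begin{equation}\label{key}
\frac1L\sum_{v=1}^L\frac{T_v(k_v)}{k_v}\ge\frac{1-o(1)}{r}.
\end{equation}
For a single $v$, a tracker can make the right side of~(\ref{tdef}) small by making $g_i$ small whenever the likelihood ratios are large. We show that over $L$ scales these ratios average out, so that they may be replaced by $1$.

Let $H:=L^{1-\eta}$. For $k_{v-1}<d\le k_v$ define
\[
\Gamma_v(i,d):=\min\{H,\Lambda_v(i-d,i-k_{v-1})\},\qquad p_{v,d}:=\E_0\Gamma_v(i,d).
\]
Under $\PP_0$, the variable $\Gamma_v(i,d)$ is independent of ${\cal F}_{i-d}$, its law does not depend on $i$, and its second moment is at most $H$. Also $p_{v,d}\le1$, and $p_{v,d}$ is at least the probability, under the new mean, that the likelihood ratio is at most $H$. So $p_{v,d}=1-o(1)$, by~(\ref{kolm}) with $k=k_v$ and $x=\log L$. Put
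\[
W_v(i):=\frac1{k_v}\sum_{d=k_{v-1}+1}^{k_v}g_{i-d}\,\Gamma_v(i,d),\qquad\overline W_v(i):=\frac1{k_v}\sum_{d=k_{v-1}+1}^{k_v}g_{i-d}\,p_{v,d}.
\]
Both are ${\cal F}_{i-k_{v-1}}$-measurable, and $\E_0\sum_iW_v(i)\le\ell$. From~(\ref{tdef}),
\[
\frac{\ell\,T_v(k_v)}{k_v}\ge\E_0\sum_ig_i\,W_v(i)\,\Lambda_v(i-k_{v-1},i).
\]
The last factor is independent of $W_v(i)$ and has mean one. Its variance is
\[
\Big(1+\frac{\Delta_v^2}{\theta(1-\theta)}\Big)^{k_{v-1}}-1\le\exp\Big(\frac{C\log L}{L}\Big)-1=o(1).
\]
As $g_i\le G$, replacing this factor by $1$ costs $o(G\ell)$. Thus
\begin{equation}\label{first}
\frac{\ell\,T_v(k_v)}{k_v}\ge\E_0\sum_ig_iW_v(i)-o(G\ell).
\end{equation}

Next let $V_v(i):=W_v(i)-\overline W_v(i)$. Each of its terms has conditional mean zero given ${\cal F}_{i-d}\supseteq{\cal F}_{i-k_v}$, so $\E_0[V_v(i)\mid{\cal F}_{i-k_v}]=0$. For $v'>v$, the variable $V_{v'}(i)$ is ${\cal F}_{i-k_v}$-measurable. Hence $V_1(i),\ldots,V_L(i)$ are orthogonal for each $i$. By the Cauchy--Schwarz inequality,
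\[
\sum_i\E_0V_v(i)^2\le\sum_i\frac1{k_v}\sum_{d=k_{v-1}+1}^{k_v}H\,\E_0g_{i-d}^2\le HG\ell .
\]
Using orthogonality and the Cauchy--Schwarz inequality once more, we get
\begin{equation}\label{second}
\Big|\E_0\sum_ig_i\,\frac1L\sum_vV_v(i)\Big|\le\sqrt{G\ell}\,\sqrt{\frac{HG\ell}{L}}=\frac{G\ell}{L^{\eta/2}}=o(G\ell).
\end{equation}

For every $d$ we have $\sum_ig_{i-d}g_i\le G\ell$. So in $\sum_ig_i\overline W_v(i)$, replacing $p_{v,d}$ by $1$ and restoring the lags $d\le k_{v-1}=k_v/L$ changes the sum by $o(G\ell)$. Combining this with~(\ref{first}) and~(\ref{second}) gives
\[
\frac\ell L\sum_v\frac{T_v(k_v)}{k_v}\ge\E_0{\cal Q}(\kappa)-o(G\ell),
\]
where $\kappa$ is the kernel of Lemma~\ref{lem_fourier}$(a)$ with $a_v=k_v$. This kernel has sum one. Now~(\ref{key}) follows from~(\ref{fourier}), (\ref{jensen}) and $G\le2/(\eta r)$.

\medskip\noindent\emph{Step 4}: We first prove $(a)$. If $s\le\ell-w$, then at least $K_L+1$ samples are taken from time $s$ on, so $g_{c(s)+d}\ge1$ for all $d\le K_v$. Consequently
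\[
T_v(K_v)\ge T_v(k_v)+(1-w/\ell)(K_v-k_v)=T_v(k_v)+(1-o(1))K_v .
\]
With~(\ref{sizes}), (\ref{products}), (\ref{detect}) and~(\ref{key}), this gives for every $u$ that
\begin{equation}\label{part_one}
\frac1L\sum_ve_v\ge(1-C\eta)\Big(\frac1{2r}\log\log n+\frac12\log n\Big).
\end{equation}

Now fix $s$ and $v$ and average over $u$. The new mean has the cosine prior on an interval $J\subset\Theta$ with $4\pi^2/|J|^2\le C_\eta k_v/\log L\le\eta K_L$. By Lemma~\ref{lem_tools}$(c)$, an estimate based on a fixed number $d\ge K_L$ of variables from after the transition has average squared error at least
\begin{equation}\label{vt}
\frac1{4(1+2\eta)d}.
\end{equation}
We apply this at each time $j\ge s+w$ with $d=j-s$, granting the tracker all the variables before time $j$. These times are not in ${\cal D}$. For $s\le(1-\eta)\ell$, their total error is at least
\[
\frac{\log(\eta\ell/w)}{4(1+2\eta)}\ge(1-C\eta)\frac14\log n .
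\]
Averaging over $s$ and adding~(\ref{part_one}), we find that the average error is at least the bound in $(a)$. Hence some choice of $s$, $v$ and $u$ attains that bound.

For $(b)$, the numbers $g_i$ are functions of $U$, so the likelihood ratios in~(\ref{tdef}) integrate to one. Lemma~\ref{lem_fourier}$(a)$ with $a_v=K_v$ and~(\ref{jensen}) give $\frac1L\sum_vT_v(K_v)/K_v\ge(1-o(1))/r$. By~(\ref{products}) and~(\ref{detect}),
\[
\frac1L\sum_ve_v\ge(1-C\eta)\frac1{2r}\log n .
\]
Next condition on $U$ and apply~(\ref{vt}) at the times $j$ for which $d=c(j)-c(s)$ satisfies $K_L<d\le n^{1-\eta}$. These times are not in ${\cal D}$. Let $\kappa(d)=1/d$ on this range. Averaged over $s$ and $u$, the error at these times is at least
\[
\frac{\E_0{\cal Q}(\kappa)}{4(1+2\eta)\ell}\ge(1-C\eta)\frac1{4r}\log n,
\]
by Lemma~\ref{lem_fourier}$(b)$, (\ref{sizes}) and~(\ref{jensen}). Adding the last two bounds proves $(b)$.\qed

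\end{document}
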